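\documentclass{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Td}{T_{\mathrm{det}}}
\newcommand{\Tr}{T_{\mathrm{ran}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\bf The Price of Determinism for Path Planning\\ among Unknown Convex Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors in the exponent, how far a deterministic robot must travel to reach a target among unknown convex obstacles in $\R^n$, $n\ge2$. We assume that some path of clearance $1$ has length at most $\lambda$, where $\lambda\ge14$, that every open unit ball meets at most $m\ge2$ obstacles, and that the robot sees the union of the obstacles within a radius of at most $1$. The total number of obstacles is unrestricted. Up to a factor polylogarithmic in $mn\lambda$, the logarithm of the optimal worst-case travel is
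\[
\min\bigl\{m,\ n,\ \lambda^2+(\lambda^2n)^{1/3}\bigr\}.
\]
For randomized planners the cube-root term is absent. In particular, for $m=n$ and fixed $\lambda$, intermittent diffusion has polynomial expected travel, while the best deterministic planner travels $\exp(n^{1/3+o(1)})$. The cube-root bound is attained by an explicit lattice search in a fixed list of subspaces. Its completeness rests on an inequality for convex functions of Gaussian rank-one matrices.
\end{abstract}

\section{Introduction}

This paper concerns a robot that must reach a known target in a high-dimensional configuration space, and that discovers obstacles only by approaching them. Zhai, Egerstedt and Zhou \cite{ZEZ} proposed a planner modeled on the Fokker--Planck equation (FPE). It descends a potential until it is trapped, and then replaces the diffusion that would free it by a deterministic search of a lattice. They proved that the planner is complete when a path with enough clearance exists. They also observed that a trap costs about its volume, gave two ways of searching it in fewer dimensions, and suggested random graph generation as a further remedy. This raises two questions. How far can the dimension of a deterministic search be reduced without losing completeness? And can any deterministic search match the diffusion that it replaces?

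Navigation without a map has been studied mostly in fixed dimension. Blum, Raghavan and Schieber \cite{BRS} gave competitive strategies among rectangles, and Berman et al.\ \cite{Berman} showed that randomization saves a polynomial factor there. For arbitrary obstacles in $\R^n$ and fixed clearance, Brown Kramer and Sabalka \cite{BKS} showed that the optimal travel grows as the $n$-th power of the length of the best path.

Less is known about convex obstacles as $n$ grows. Separated convex obstacles can be passed one at a time in two-dimensional planes \cite{Sawant}. A single unknown hyperplane can be found with competitive ratio $O(n^{3/2})$ \cite{AHKS}. Neither result covers traps formed by overlapping obstacles.

In sampling-based planning, the known results favor derandomization. Deterministic samples of low dispersion retain the usual guarantees of probabilistic roadmaps \cite{LBL,JIP}. For arbitrary obstacles, Tsao, Solovey and Pavone \cite{TSP} proved upper and lower bounds on the number of samples, and both are exponential in $n$.

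We answer the two questions for convex obstacles of bounded local overlap. Take the clearance as the unit of length and assume that the sensing radius is at most $1$. Let $\lambda\ge14$ bound the length of a path of clearance $1$, and let $m\ge2$ bound the number of obstacles that meet an open unit ball. The results are as follows.
\begin{enumerate}
\item There is an explicit list of subspaces, independent of the obstacles, one of which always contains a feasible path. Their dimension and the logarithm of their number are at most $\lambda^2+(\lambda^2n)^{1/3}$ times a factor polylogarithmic in $mn\lambda$.
\item Up to such a factor in the exponent, no deterministic planner beats the best of three lattice searches: in these subspaces, in the coordinate subspaces of dimension $m+2$, and in the whole space.
\item For $m=n$ and fixed $\lambda$, diffusion followed by descent has expected travel polynomial in $n$. Every deterministic planner travels $\exp(\Omega(n^{1/3}))$ in some such environment.
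\end{enumerate}
The first two items form the main theorem. The randomized bounds are simpler and are included for comparison. We know of no earlier superpolynomial separation of this kind in path planning. Analogous separations hold for volume estimation \cite{BF,DFK} and for nonsmooth nonconvex optimization \cite{Kornowski}.

Several ingredients come from other areas. Comparing the measure of a set with that of its neighborhood is how lower bounds for sparse and secluded partitions are proved \cite{Filtser,VW}. Our lower bound uses a convex version of the random clusterings of \cite{LS,MPX}. Our subspaces use the randomized Hadamard transform \cite{AC}, and reducing the dimension in stages to save random bits goes back to derandomized Johnson--Lindenstrauss maps \cite{KMN}. The main new tool is Lemma~\ref{lem:rankone}. It shows that a Gaussian rank-one matrix avoids convex obstacles much as full-dimensional Gaussian noise does, although it has far fewer degrees of freedom.

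Section~\ref{sec:alg} gives the model, the algorithm and the main theorems. Section~\ref{sec:hard} constructs the hard environments. Section~\ref{sec:overlap} treats traps of small overlap, and Section~\ref{sec:fpe} treats diffusion. The algorithm is analyzed in Section~\ref{sec:proof}, and Section~\ref{sec:end} concludes.

\section{Algorithm}\label{sec:alg}

Fix integers $n,m\ge2$ and a real number $\lambda\ge14$. An \emph{environment} consists of a start $x_s$, a target $x_t$ and finitely many nonempty closed convex obstacles $K_i\subset\R^n$. Write $\mathcal O=\bigcup_iK_i$. The environment is \emph{admissible} if
\begin{itemize}
\item[(A)] every open ball of radius $1$ meets at most $m$ obstacles;
\item[(B)] some path from $x_s$ to $x_t$ of length at most $\lambda$ stays at distance at least $1$ from $\mathcal O$.
\end{itemize}
Obstacles may overlap and may be unbounded. For example, when convex robots translate among convex bodies, each collision constraint is a convex obstacle in the joint configuration space.

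The robot knows $n,m,\lambda,x_s,x_t$ and its own position. At $x$ it sees the set $\mathcal O\cap\bar B(x,R)$, where $0<R\le1$, but not how this set is divided into obstacles. It moves in straight steps, each within the free part of the ball that it currently sees. A \emph{planner} chooses each step from the past observations, using random bits if it is randomized. Let $\Td=\Td(n,m,\lambda)$ be the infimum, over deterministic planners, of the worst-case distance traveled to the target in an admissible environment. Define $\Tr$ in the same way for randomized planners and expected distance. An empty environment shows that
\begin{equation}\label{eq:trivial}
\Td\ge\Tr\ge\lambda\ge14 .
\end{equation}

The letters $c,C$ denote positive absolute constants. For a large absolute constant $C_0$, put
\[
p=\lceil C_0\log(mn\lambda)\rceil .
\]
Call a quantity \emph{moderate} if it is at most $(pmn\lambda)^C$ with $C$ independent of $C_0$. Only finitely many such exponents occur, so we can fix $C_0$ so that every moderate quantity below is less than $e^p$.

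The upper bounds use only the following properties of $d_i=\operatorname{dist}(\cdot,K_i)$: these functions are nonnegative, convex and $1$-Lipschitz, and at each point at most $m$ of them are less than $1$. We call any finite family of such functions on a Euclidean space a \emph{system}, and we call $\min_id_i$ the \emph{clearance}. Composing a system with a linear contraction gives another system.

For the upper bounds we take $x_s=0$ and put $x_t$ on the first axis. We assume $|x_t|\ge1$, since otherwise the straight segment is free. Cutting the path in (B) into $J=\lceil16\lambda\rceil$ equal arcs and taking their chords gives a polygon $P\subset\bar B(0,\lambda)$ of clearance at least $15/16$. We call $P$ the \emph{reference polygon}.

\subsection{Lattice search}

In dimension $k$ we use the cubical lattice $l\mathbb Z^k$ with $l=|x_t|/\lceil2\sqrt k\,|x_t|\rceil$. It contains $x_s$ and $x_t$, and $1/(4\sqrt k)\le l\le1/(2\sqrt k)$. The robot searches a finite part of the lattice depth first, turning back on an edge when it sees that the edge is blocked. This costs at most twice the total length of the edges, and an unsuccessful search ends at $x_s$. The next lemma is a variant of the completeness arguments of \cite{ZEZ,BKS}.

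\begin{lemma}\label{lem:lattice}
Suppose that a path $\gamma$ from $x_s$ to $x_t$ has clearance greater than $1/2$ for a system on $\R^k$. Then some lattice path from $x_s$ to $x_t$ has positive clearance. Each of its vertices lies within $1/2$ of a point of $\gamma$ and has no more nonzero coordinates than that point.
\end{lemma}

\begin{proof}
For each point of $\gamma$, take the smallest closed lattice face containing it. These faces have diameter at most $1/2$, so they have positive clearance. Their union is connected, and hence so is its edge graph.
\end{proof}

Searching the cube $[-\lambda-1,\lambda+1]^n$ therefore gives
\begin{equation}\label{eq:full}
\log\Td\le Cn\log(n\lambda).
\end{equation}

\subsection{Subspace generating}\label{sec:sub}

Let $a$ be the least power of two with
\begin{equation}\label{eq:a}
a\ge p^{10}\Lambda,\qquad\text{where }\Lambda=\lambda^2+(\lambda^2n)^{1/3}.
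\end{equation}
Let $b\in\{a,a^2\}$ and $N=Db$, where $D\le a$ is a power of two. We define a list $\mathcal F(N,b)$ of $b$-dimensional subspaces of $\R^N$.

For a power of two $q\ge2p$, evaluate each polynomial of degree less than $2p$ over $\mathbb F_q$ at all field elements, and read the first bit of each value as a sign. This gives a list $\mathcal S_q$ of $q^{2p}$ vectors in $\{\pm1\}^q$. Any $2p$ coordinates of a uniformly chosen member are independent and unbiased.

Each pair $(\varepsilon,\varepsilon')\in\mathcal S_N\times\mathcal S_{ab}$ defines a map $U:\R^N\to\R^{a\times b}$ in three steps.
\begin{enumerate}
\item Multiply the coordinates by $\varepsilon$, apply the orthogonal Walsh--Hadamard transform, and arrange the result as a $D\times b$ matrix.
\item Stack $a/D$ copies of this matrix and multiply by $\sqrt{D/a}$.
\item Multiply the entries by $\varepsilon'$.
\end{enumerate}
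The map $U$ is a linear isometric embedding for the Frobenius norm $\|\cdot\|_F$, so $U^*U=I$. For $\theta\in\R^a$ define $G=G_{U,\theta}:\R^b\to\R^N$ by $Gv=U^*(\theta v^{\mathsf T})$. Then
\begin{equation}\label{eq:G}
G^*z=(Uz)^{\mathsf T}\theta,\qquad GG^*z=U^*(\theta\theta^{\mathsf T}\,Uz).
\end{equation}
Let $\Theta=(a^{-1}\mathbb Z\cap[-p,p])^a$. The list $\mathcal F(N,b)$ consists of the ranges of the maps $G_{U,\theta}$, for all $U$ and all $\theta\in\Theta$. By a fixed rule, each range is enlarged to dimension $b$ if necessary and is given an orthonormal basis. Since $N$, $ab$ and $2pa+1$ are moderate,
\begin{equation}\label{eq:list}
|\mathcal F(N,b)|\le e^{4p^2}e^{pa}\le e^{2pa}.
\end{equation}

The algorithm applies this reduction twice. Let $D_1\ge1$ be the least power of two with $D_1a^2\ge n$. Then $D_1\le\max\{1,2n/a^2\}\le a$. We plan in $\R\times\R^{D_1a^2}$, whose first factor is the axis through the target. The robot follows the projection of the plan to the first $n$ coordinates, and the system is pulled back by this projection.

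\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Lattice Search in Subspaces}\label{alg}
\KwData{$n$, $m$, $\lambda$, $x_s$, $x_t$}
\For{$E_1\in\mathcal F(D_1a^2,a^2)$}{
\For{$E_2\in\mathcal F(a^2,a)$}{
Regard $E_2$ as a subspace of $E_1$ by means of the basis of $E_1$\;
Search the lattice of $\R\times E_2$ inside the cube $[-2a,2a]^{a+1}$\;
\lIf{$x_t$ is reached}{stop}
}
}
Report that the environment is not admissible\;
\end{algorithm}

\subsection{Convergence and complexity}

\begin{theorem}\label{thm:alg}
In every admissible environment, Algorithm~\ref{alg} reaches the target after traveling at most
\[
\exp\Bigl(C\bigl(\lambda^2+(\lambda^2n)^{1/3}\bigr)\log^{11}(mn\lambda)\Bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:main}
Let $n,m\ge2$, $\lambda\ge14$ and $0<R\le1$. With $\Phi=\min\{m,n,\lambda^2+(\lambda^2n)^{1/3}\}$,
\[
c\,\Phi\ \le\ \log\Td\ \le\ C\,\Phi\log^{11}(mn\lambda).
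\]
For comparison, with $\Psi=\min\{m,n,\lambda^2\}$,
\[
c\,\Psi\ \le\ \log\Tr\ \le\ C\,\Psi\log(mn\lambda).
\]
\end{theorem}

\begin{corollary}\label{cor}
For fixed $\lambda\ge14$, $0<R\le1$ and $m=n\to\infty$, we have $\Tr=n^{O(1)}$ and $\Td=\exp(n^{1/3+o(1)})$.
\end{corollary}

For $m=n$, the quantities $\Phi$ and $\Psi$ have the same order exactly when $\lambda=\Omega(n^{1/4})$. The proofs of both theorems are completed in Section~\ref{sec:proof}.

\section{Examples of Hard Environments}\label{sec:hard}

In this section $x_s=-e_n$, $x_t=e_n$ and $\ell=(\lambda-2)/2\ge6$. All obstacles lie in the wall $\Pi=\{x:x_n=0\}$. Suppose that some $h\in\Pi$ with $|h|\le\ell$ is at distance at least $1$ from $\mathcal O$. Then the path
\[
x_s\to x_s+h\to x_t+h\to x_t
\]
shows that (B) holds.

We compare each run of a planner with its run against the full wall $\mathcal O=\Pi$, letting the planner stop if its next step is undefined. That run never reaches the target. The two runs agree until the robot sees a point of $\Pi\setminus\mathcal O$.

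\subsection{A hidden door}

\begin{proposition}\label{prop:door}
$\log\Tr\ge c\min\{m,n,\lambda^2\}$.
\end{proposition}

\begin{proof}
Let $k=\min\{\lfloor m/2\rfloor,n-1,\lfloor\ell^2/25\rfloor\}\ge1$, and choose $h$ uniformly from $\{0,5\}^k\times\{0\}^{n-k}$. Take the $2k$ obstacles $\{x\in\Pi:\pm(x_j-h_j)\ge1\}$, $1\le j\le k$. This environment is admissible.

The opening in the wall can be seen only from $V_h=\{x:\max_{j\le k}|x_j-h_j|<2\}$. Different sets $V_h$ are at distance at least $1$. Fix the random bits of the planner. Against the full wall, it travels at least $j-1$ before it has entered $j$ of these sets. Its travel averaged over $h$ is therefore at least $(2^k-1)/2$. Now average over the random bits and use \eqref{eq:trivial}.
\end{proof}

\subsection{A wall fitted to the planner}

Against a deterministic planner, only the part of the wall that it will see has to be built. Suppose that it visits $e^y$ places. One half-space can cover all those within distance about $\lambda\sqrt{n/y}$ of the origin. Convex clusters of radius about $y$ can cover the others with little overlap. The clusters stay away from the opening when $y\ll\lambda\sqrt{n/y}$, which explains the cube root.

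\begin{lemma}\label{lem:cluster}
Let $S\subset\Pi$ be a nonempty set of at most $e^y/4$ points, and let $\Delta\ge12$. There are compact convex sets $C_v\subset\Pi\cap\bar B(v,\Delta)$, $v\in S$, possibly empty, with pairwise distances at least $2$ and the following property. For all but a fraction $72y/\Delta$ of the points $x\in S$, some $C_v$ contains $\Pi\cap\bar B(x,2)$.
\end{lemma}

\begin{proof}
Give the points $v\in S$ independent exponential weights $w_v$ of rate $\kappa=4y/\Delta^2$. Put $\phi_v(x)=w_v-|x-v|^2$ and
\[
C_v=\{x\in\Pi\cap\bar B(v,\Delta):\ \phi_v(x)-\phi_{v'}(x)\ge2|v-v'|\text{ for all }v'\in S\}.
\]
The function $\phi_v-\phi_{v'}$ is affine with gradient $2(v-v')$. So the sets are convex and their pairwise distances are at least $2$.

Call $x\in S$ \emph{good} if one value $\phi_v(x)$ exceeds all the others by at least $9\Delta$. For every real $s$ we have $\Pr(w_v\ge s+9\Delta)\ge e^{-9\kappa\Delta}\Pr(w_v\ge s)$. Condition on the other weights, let $s$ be the weight that $v$ needs in order to have the largest value, and sum over $v$. This shows that $x$ is good with probability at least $e^{-9\kappa\Delta}\ge1-36y/\Delta$. By Markov's inequality, with probability at least $1/2$ all but a fraction $72y/\Delta$ of $S$ is good. Also $\max_vw_v\le\Delta^2/4$ with probability at least $3/4$. Fix weights with both properties.

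Let $x$ be good, with largest value $\phi_v(x)$. Since $\phi_v(x)\ge\phi_x(x)\ge0$, we have $|x-v|\le\Delta/2$. Let $v'\ne v$. If $|x-v'|<\Delta$, then $\phi_v(x)-\phi_{v'}(x)\ge9\Delta\ge6|v-v'|$. Otherwise,
\[
\phi_v(x)-\phi_{v'}(x)\ge\tfrac34|x-v'|^2\ge9|x-v'|\ge6|v-v'| .
\]
Moving $x$ by at most $2$ lowers this difference by at most $4|v-v'|$ and keeps the point in $\bar B(v,\Delta)$. Hence $\Pi\cap\bar B(x,2)\subset C_v$.
\end{proof}

\begin{proposition}\label{prop:wall}
Let $M\ge1$ be an integer and $y=\log(4M)$. If
\begin{equation}\label{eq:wall}
y\le\frac{n-1}{128}\qquad\text{and}\qquad M\Bigl(\frac{1728\,y^{3/2}}{\lambda\sqrt n}\Bigr)^{m-1}<1,
\end{equation}
then $\Td\ge M-1$. In particular, $\log\Td\ge c\min\{m,n,(\lambda^2n)^{1/3}\}$.
\end{proposition}

\begin{proof}
Run a deterministic planner against the full wall for a distance $M-1$, or for as long as it moves. Let $S$ consist of the projections to $\Pi$ of its positions at integer arc length. Then $|S|\le M$, and every wall point that it has seen lies within $2$ of $S$. It suffices to build an admissible environment inside $\Pi$ that covers $\Pi\cap\bar B(x,2)$ for every $x\in S$.

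Let $\delta=\sqrt{2y/(n-1)}\le1/8$. For a uniform unit vector $u\in\Pi$ and a fixed $x\in\Pi$, the spherical cap bound \cite{Ball} gives
\[
\Pr(\langle x,u\rangle>\delta|x|)\le e^{-(n-1)\delta^2/2}=1/(4M).
\]
So we can fix $u$ with $\langle x,u\rangle\le\delta|x|$ for all $x\in S$. Put
\[
h=\ell u,\qquad K_0=\{x\in\Pi:\langle x,u\rangle\le\ell-1\},\qquad \Delta=\frac{\ell}{4\delta}\ge2\ell\ge12 .
\]
The obstacle $K_0$ is at distance $1$ from $h$. If $x\in S$ and $|x|\le2\Delta$, then $\langle x,u\rangle\le\ell/2\le\ell-3$, so $K_0$ covers the ball of $x$.

Apply Lemma~\ref{lem:cluster} to the remaining points, remove those whose balls are covered, and repeat. Each round leaves a fraction at most
\[
\frac{72y}{\Delta}=\frac{288\,\delta y}{\ell}\le\frac{1728\,y^{3/2}}{\lambda\sqrt n},
\]
because $\delta\le2\sqrt{y/n}$ and $\ell\ge\lambda/3$. By \eqref{eq:wall}, no point is left after $m-1$ rounds. Take $K_0$ and all the nonempty clusters as obstacles. Every point of a cluster has norm greater than $\Delta\ge\ell+1$, so (B) holds. An open unit ball meets at most one cluster from each round, so (A) holds.

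Finally, let $y_0=\min\{m,n,(\lambda^2n)^{1/3}\}/300$. If $y\le y_0$, then the first condition in \eqref{eq:wall} holds, the fraction in parentheses is less than $1/e$, and $m-1\ge y$. Hence $\Td\ge e^{y_0}/4-2$. Together with \eqref{eq:trivial}, this gives $\log\Td\ge y_0/2$.
\end{proof}

\begin{remark}
The separation does not depend on an unbounded configuration space. A cube containing $\bar B(x_s,\lambda+1)$ can be imposed by $2n$ half-space obstacles, which raise the overlap by at most $n$. Adding them to both runs leaves the proof unchanged. So Corollary~\ref{cor} also holds inside such a cube, with $m=2n$.
\end{remark}

\begin{remark}
Proposition~\ref{prop:wall} also applies to a deterministic planner that makes at most $M-1$ yes/no collision checks on arbitrary segments and then outputs a path. Let $S$ contain one point of $\Pi$ from each blocked segment and one from the output path. The environment built above gives the same answers and blocks the output.
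\end{remark}

\section{Escaping Traps of Small Overlap}\label{sec:overlap}

When $m$ is small, it is enough to displace a few coordinates at a time. The reason is topological. As in \cite{AHKS}, we use a cross-polytope that encloses the ball of radius $\lambda$.

\begin{proposition}\label{prop:skeleton}
$\log\Td\le Cm\log(n\lambda)$.
\end{proposition}

\begin{proof}
The coordinate hyperplanes cut $\{\|x\|_1\le\lambda\sqrt n\}$ into a simplicial complex. It contains the reference polygon, and $x_s,x_t$ lie in its $1$-skeleton. Let $A=\bigcup_i\{d_i\le1/2\}$.

Consider a simplex $F$ of dimension $j\ge m+2$. The set $F\cap A$ is a finite union of compact convex sets, no $m+1$ of which have a common point. By the nerve theorem, its \v Cech cohomology is that of a complex of dimension at most $m-1$. Poincar\'e--Lefschetz duality and the exact sequence of a pair (see \cite{Bredon}) give
\[
H_1(F\setminus A,\partial F\setminus A)\cong\check H^{j-1}(F,F\cap A)\cong\check H^{j-2}(F\cap A)=0 .
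\]
So $H_0(\partial F\setminus A)\to H_0(F\setminus A)$ is injective. In other words, two boundary points joined in $F\setminus A$ are also joined in $\partial F\setminus A$.

A polygon in the $j$-skeleton passes through the interiors of $j$-simplices finitely often. If it avoids $A$, each passage can be replaced by a polygon in the boundary that avoids $A$. By downward induction, $x_s$ and $x_t$ are joined in the $(m+1)$-skeleton with clearance greater than $1/2$. Points of this skeleton have at most $m+2$ nonzero coordinates. By Lemma~\ref{lem:lattice}, it suffices to search the lattice points of norm at most $\lambda\sqrt n+1$ with at most $m+2$ nonzero coordinates. There are at most $(n\lambda)^{Cm}$ of them.
\end{proof}

For fixed $m$ and $\lambda$, Proposition~\ref{prop:wall} gives $\Td\ge n^{(m-1)/2-o(1)}$. So the degree of this polynomial in $n$ must grow linearly with $m$.

\section{Relation to Diffusion and the FPE}\label{sec:fpe}

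The planner of \cite{ZEZ} imitates intermittent diffusion \cite{CYZ}, which switches the diffusion term of the FPE on and off. We analyze a simple random version. Let $\sigma^2=1/(8p)$. In one \emph{trial} the robot follows the polygon
\[
Y_0=x_s,\qquad Y_j=Y_{j-1}+\sigma J^{-1/2}\xi_j\quad(1\le j\le J),\qquad Y_{J+1}=x_t,
\]
where the $\xi_j$ are independent standard Gaussian vectors. The first $J$ sides sample a Brownian motion, and the last side descends the potential $|x-x_t|$. If the polygon is blocked, the robot retraces it and starts a new trial.

We use one consequence of Gaussian isoperimetry \cite{Borell}. Let $\mu$ be the standard Gaussian measure. If $A'$ contains the $\epsilon$-neighborhood of $A$ and $\mu(A')\le1/2$, then
\begin{equation}\label{eq:iso}
\mu(A)\le e^{-\epsilon^2/2}\mu(A').
\end{equation}
Indeed, write $\mu(A')=\Pr(g\ge s)$ with $g\sim N(0,1)$ and $s\ge0$. Isoperimetry gives $\mu(A)\le\Pr(g\ge s+\epsilon)$, which implies \eqref{eq:iso}.

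\begin{proposition}\label{prop:diffusion}
$\Tr\le(mn\lambda)^{C\lambda^2}$.
\end{proposition}

\begin{proof}
Let $P_0,\dots,P_J$ be the vertices of the reference polygon. Let $\mathbb Q$ be the law under which $\xi_j$ has mean $v_j=\sqrt J(P_j-P_{j-1})/\sigma$. Under $\mathbb Q$, the point at a fixed fraction of a fixed side of the trial has law $N(z,s^2I)$, with $z\in P$ and $s\le\sigma$.

The convex set $\{d_i\le3/4\}$ misses $z$, so it contains this point with probability at most $1/2$. By \eqref{eq:iso} with $\epsilon=1/(2\sigma)$, at this point
\[
\sum_i\mathbb Q(d_i\le1/4)\le e^{-p}\sum_i\mathbb Q(d_i\le3/4)\le me^{-p}.
\]
By Markov's inequality, the trial has moderate length with $\mathbb Q$-probability at least $3/4$. On that event, a fixed moderate number of equally spaced points on each side are $1/8$-dense in it. A union bound over these points shows that the trial is free with $\mathbb Q$-probability at least $1/2$.

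Under the true law, the density of $\mathbb Q$ has second moment $\exp(\sum_j|v_j|^2)\le e^{8p\lambda^2}$. By the Cauchy--Schwarz inequality, a trial succeeds with probability at least $e^{-8p\lambda^2}/4$. Trials are independent and have moderate expected length, so Wald's identity completes the proof.
\end{proof}

\section{Convergence Analysis}\label{sec:proof}

A deterministic planner cannot afford to try all values of $n$-dimensional Gaussian noise. We first prove a substitute for \eqref{eq:iso} in which the noise is the matrix $\theta\theta^{\mathsf T}-I$. This matrix lives in dimension about $a^2$ but is described by $a$ numbers. We then use it to move a whole path into one of the subspaces of Section~\ref{sec:sub}.

\subsection{An inequality for rank-one matrices}

We need the Brascamp--Lieb inequality \cite{BL}. If a probability measure $\pi$ on $\R^a$ has density proportional to $e^{-V}$, where $V$ is $C^2$ and $\nabla^2V\succ0$, then every locally Lipschitz $\varphi\in L^2(\pi)$ satisfies
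\begin{equation}\label{eq:BL}
\Var_\pi\varphi\le\E_\pi\langle(\nabla^2V)^{-1}\nabla\varphi,\nabla\varphi\rangle .
\end{equation}

\begin{lemma}\label{lem:rankone}
Let $f\ge0$ be a convex function on the symmetric $a\times a$ matrices that is $\frac14$-Lipschitz for the Frobenius norm. Suppose that $f(I)\ge3p+1$, where $p\ge1$. Let $\theta\sim N(0,I_a)$ and $X_\tau=(1-\tau)I+\tau\theta\theta^{\mathsf T}$. Then
\[
\Pr\bigl(f(\theta\theta^{\mathsf T})=0\bigr)\le4e^{1-p}\;\E\Bigl[(1+a|\theta|^2)\,\one\Bigl\{\min_{0\le\tau\le1}f(X_\tau)\le4p\Bigr\}\Bigr].
\]
\end{lemma}

\begin{proof}
Convolve $f$ with a smooth even probability density of small support. This gives a smooth convex $\frac14$-Lipschitz function $\tilde f$ with $f\le\tilde f\le f+1$. Put
\[
W_\tau(\theta)=\tilde f(X_\tau),\qquad Z(\tau)=\E e^{-W_\tau}.
\]
Let $\pi_\tau$ have density $e^{-W_\tau}/Z(\tau)$ with respect to the law of $\theta$, and write $\E_\tau$ for its expectation.

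Let $Q=\tau\nabla\tilde f(X_\tau)$, so that $\|Q\|_F\le1/4$. The chain rule and the convexity of $\tilde f$ give $\nabla W_\tau=2Q\theta$ and $\nabla^2W_\tau\succeq2Q$. The potential $V=|\theta|^2/2+W_\tau$ of $\pi_\tau$ therefore satisfies
\begin{equation}\label{eq:hess}
\nabla^2V\succeq I+2Q\succeq\tfrac12I .
\end{equation}

\emph{Step 1: if $Z'(\tau)\ge0$, then $\E_\tau W_\tau\ge3p$.}
The measure $\pi_\tau$ is even, so its covariance is $\Sigma=\E_\tau\theta\theta^{\mathsf T}$. Applying \eqref{eq:BL} to linear functions gives
\[
\Sigma\preceq\Gamma:=\E_\tau(I+2Q)^{-1}\preceq2I .
\]
For $|x|\le1/2$ we have $|(1+x)^{-1}-1|\le2|x|$ and $(1+x)^{-1}\le1-x+2x^2$. Applied to the eigenvalues of $2Q$, these give
\[
\|\Gamma-I\|_F\le1,\qquad\tr\Gamma\le a-2\,\E_\tau\tr Q+\tfrac12 .
\]
Integration by parts gives $\E_\tau\langle\theta,\nabla V\rangle=a$, that is, $\tr\Sigma=a-2\,\E_\tau\theta^{\mathsf T}Q\theta$. Since $\Gamma-\Sigma$ is positive semidefinite,
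\[
\|\Gamma-\Sigma\|_F\le\tr(\Gamma-\Sigma)\le\tfrac12+2\,\E_\tau\langle Q,\theta\theta^{\mathsf T}-I\rangle=\tfrac12-\frac{2\tau Z'(\tau)}{Z(\tau)} .
\]
If $Z'(\tau)\ge0$, it follows that $\|\Sigma-I\|_F\le3/2$. Jensen's inequality then gives
\[
\E_\tau W_\tau\ge\tilde f\bigl((1-\tau)I+\tau\Sigma\bigr)\ge f(I)-\tfrac38\ge3p .
\]

\emph{Step 2: the choice of $\tau$.}
The mean $\E_\tau W_\tau$ is continuous in $\tau$ and exceeds $3p$ at $\tau=0$. From now on, let $\tau$ be the largest number in $[0,1]$ at which it is at least $3p$. Write $W=W_\tau$ and $\alpha=\Pr(f(\theta\theta^{\mathsf T})=0)$. We claim that
\begin{equation}\label{eq:mass}
Z(\tau)\,\pi_\tau(W\le4p)\ge\frac{\alpha}{4e}.
\end{equation}
If $\tau=1$, this holds because $W_1\le1$ wherever $f(\theta\theta^{\mathsf T})=0$. If $\tau<1$, then $Z$ decreases on $[\tau,1]$ by Step 1, so $Z(\tau)\ge Z(1)\ge\alpha/e$. In this case $\E_\tau W=3p$ by continuity, and Markov's inequality gives $\pi_\tau(W\le4p)\ge1/4$. This proves \eqref{eq:mass}.

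\emph{Step 3: a fair share of this mass has $W\ge p$.}
By \eqref{eq:BL} and \eqref{eq:hess}, $\Var_{\pi_\tau}\varphi\le2\,\E_\tau|\nabla\varphi|^2$. Since $|\nabla W|\le|\theta|/2$, we get $\Var_{\pi_\tau}W\le\frac12\tr\Sigma\le a$. The mean of $W$ is at least $3p$, so Cantelli's inequality gives
\[
\pi_\tau(W\ge2p)\ge\frac{p^2}{a+p^2}\ge\frac1{2a}.
\]
Now take $\varphi=\min\{1,(W/p-1)_+\}$. Then
\[
\pi_\tau(W\le p)\,\pi_\tau(W\ge2p)\le\Var_{\pi_\tau}\varphi\le\tfrac12\,\E_\tau\bigl[|\theta|^2\,\one\{p\le W\le2p\}\bigr].
\]
The last two displays imply
\[
\pi_\tau(W\le4p)\le\E_\tau\bigl[(1+a|\theta|^2)\,\one\{p\le W\le4p\}\bigr]\le\frac{e^{-p}}{Z(\tau)}\,\E\bigl[(1+a|\theta|^2)\,\one\{W\le4p\}\bigr].
\]
Since $f(X_\tau)\le W$, the lemma follows from \eqref{eq:mass}.
\end{proof}

The right side of the lemma counts only outcomes in which the segment from $I$ to $\theta\theta^{\mathsf T}$ comes close to the obstacle. This lets us sum over any number of obstacles using assumption (A) alone.

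\subsection{Moving a path into a subspace}

We use the following case of the noncommutative Khintchine inequality \cite{Mackey}. Multiply the entries of a fixed $a\times b$ matrix by independent unbiased signs, and call the result $A$. If every row and column has squared norm at most $\nu$, then
\begin{equation}\label{eq:nck}
\E\tr(AA^{\mathsf T})^p\le(a+b)(2p\nu)^p .
\end{equation}
The trace is a polynomial of degree $2p$ in the signs, so $2p$-wise independence suffices.

\begin{lemma}\label{lem:reduce}
Let $b$, $D$ and $N=Db$ be as in Section~\ref{sec:sub}. Consider a system on $\R\times\R^N$ and a polygon with vertices $(s_j,z_j)$, $0\le j\le J$, of clearance at least $r$, where $1/2\le r\le1$. Suppose that $|s_j|\le\lambda$ and $|z_j|\le\rho$, where $1\le\rho^2\le a/p^5$. Then for some $U$ and some $\theta\in\Theta$, the polygon with vertices $(s_j,GG^*z_j)$ has clearance at least $r-3/16$, and $|GG^*z_j|\le2p^2\sqrt D\,\rho$ for all $j$.
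\end{lemma}

\begin{proof}
\emph{Choice of $U$.} Choose $\varepsilon$ and $\varepsilon'$ independently and uniformly from their lists, and fix $j$. By the scalar Khintchine inequality, each coordinate of the signed Hadamard transform of $z_j$ has $2p$-th moment at most $(2p\rho^2/N)^p$. So, except with probability $Ne^{-2p}$, every entry of $Uz_j$ has square at most $2e^2p\rho^2/(ab)$.

Given such an $\varepsilon$, inequality \eqref{eq:nck} applies with $\nu=2e^2p\rho^2/a$, because $a\le b$. Except with probability $(a+b)e^{-2p}$, the operator norm then satisfies
\[
\|Uz_j\|_{\mathrm{op}}\le\frac{2e^2p\rho}{\sqrt a}\le15p^{-3/2}\le\beta:=\frac1{512p}.
\]
By a union bound, some $U$ satisfies this for all $j$. Fix it. By convexity, $\|Uz\|_{\mathrm{op}}\le\beta$ at every point $(s,z)$ of the polygon.

\emph{One point.} Let $\theta\sim N(0,I_a)$ for now, and fix a point $(s,z)$ of the polygon. The affine map
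\[
Y(X)=\bigl(s,\,U^*(X\,Uz)\bigr)
\]
on symmetric $a\times a$ matrices is $\beta$-Lipschitz for the Frobenius norm. By \eqref{eq:G}, $Y(I)=(s,z)$ and $Y(\theta\theta^{\mathsf T})=(s,GG^*z)$. The functions
\[
f_i(X)=128p\,\bigl(d_i(Y(X))-r+\tfrac1{16}\bigr)_+
\]
are convex and $\frac14$-Lipschitz, and $f_i(I)\ge8p$.

If $f_i(X_\tau)\le4p$, then $d_i(Y(X_\tau))\le31/32$. The segment $\{Y(X_\tau):0\le\tau\le1\}$ has length at most $\beta(|\theta|^2+\sqrt a)$. It therefore has a $1/64$-dense subset of at most $2+\sqrt a+|\theta|^2$ points. At each of these points, at most $m$ of the $d_i$ are less than $1$. So at most $m(2+\sqrt a+|\theta|^2)$ indices satisfy $\min_\tau f_i(X_\tau)\le4p$. Summing Lemma~\ref{lem:rankone} over $i$ gives
\begin{equation}\label{eq:point}
\Pr\Bigl(\min_id_i(s,GG^*z)\le r-\tfrac1{16}\Bigr)\le Cma^3e^{-p}.
\end{equation}

\emph{The whole polygon.} Up to an orthogonal transformation of $\R^N$, the vector $Gv$ is the $D\times b$ array with entries $w_{qk}v_k$. Here $w_{qk}$ is $\sqrt{D/a}$ times a signed sum of $a/D$ distinct coordinates of $\theta$, so it is a standard Gaussian variable. Gaussian tail bounds show that, except with probability $(a+N+J+1)e^{-p}$,
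\[
\|\theta\|_\infty\le p,\qquad\max_{q,k}|w_{qk}|\le p,\qquad|G^*z_j|=|(Uz_j)^{\mathsf T}\theta|\le p\rho\quad\text{for all }j .
\]
In that case $\|G\|_{\mathrm{op}}\le p\sqrt D$. Hence $|GG^*z_j|\le p^2\sqrt D\rho$, and the linear map $(s,z)\mapsto(s,GG^*z)$ is $p^2D$-Lipschitz.

Fix in advance a $1/(16p^2D)$-dense subset of the polygon of moderate size, and apply \eqref{eq:point} to each of its points. The total probability of all the exceptions is a moderate multiple of $e^{-p}$, and so is less than $1$. Outside them, the image polygon has clearance at least $r-2/16$.

\emph{Rounding.} Replace such a $\theta$ by a nearest point of $\Theta$. This changes $\theta\theta^{\mathsf T}$ by at most $2p$ in Frobenius norm. Every point of the image polygon moves by at most $2p\beta<1/16$, and both conclusions follow.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
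Regard the reference polygon as a polygon in $\R\times\R^{D_1a^2}$. Apply Lemma~\ref{lem:reduce} with $b=a^2$, $D=D_1$, $r=15/16$ and $\rho=\lambda$. The endpoints have $z=0$, so they do not move. We obtain a polygon from $x_s$ to $x_t$ in $\R\times E_1$, for some $E_1\in\mathcal F(D_1a^2,a^2)$. It has clearance at least $12/16$, and its $E_1$-components have norm at most $\rho_1=2p^2\sqrt{D_1}\,\lambda$.

By \eqref{eq:a} we have $\lambda^2n/a^2\le\Lambda^3/a^2\le\Lambda$. Therefore
\[
p^5\rho_1^2=4p^9D_1\lambda^2\le4p^9\max\{\lambda^2,2\lambda^2n/a^2\}\le8p^9\Lambda\le a .
\]
So the lemma applies again, to the restriction of the system to $\R\times E_1$, with $b=D=a$. It gives a polygon in $\R\times E_2$, for some $E_2\in\mathcal F(a^2,a)$, of clearance at least $9/16$. Its $E_2$-components have norm at most $2p^2\sqrt a\,\rho_1\le a$, and its first coordinate is at most $\lambda\le a$ in absolute value. By Lemma~\ref{lem:lattice}, the search for this pair $(E_1,E_2)$ reaches the target.

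By \eqref{eq:list} there are at most $e^{4pa}$ pairs. Each lattice has at most $e^{p(a+1)}$ vertices, each of degree at most $2(a+1)$, and its edges are shorter than $1$. Projection to $\R^n$ does not increase lengths. The total travel is therefore at most $e^{6pa}$, and $a\le2p^{10}\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound on $\Td$ is the best of \eqref{eq:full}, Proposition~\ref{prop:skeleton} and Theorem~\ref{thm:alg}. For the lower bound, note that
\[
\Phi\le\min\{m,n,\lambda^2\}+\min\{m,n,(\lambda^2n)^{1/3}\},
\]
and apply \eqref{eq:trivial} with Propositions~\ref{prop:door} and~\ref{prop:wall}. The lower bound on $\Tr$ is Proposition~\ref{prop:door}. Its upper bound is the best of \eqref{eq:full} and Propositions~\ref{prop:skeleton} and~\ref{prop:diffusion}.
\end{proof}

\section{Conclusion}\label{sec:end}

Among convex obstacles of local overlap $m=n$, when a path of bounded length and unit clearance exists, a complete deterministic search can be confined to subspaces of dimension $n^{1/3+o(1)}$. Its cost of $\exp(n^{1/3+o(1)})$ is optimal, while diffusion needs only polynomial expected travel. No choice of potential or trap-escaping rule removes this gap, as long as the planner is deterministic and uses only the detected obstacle set.

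The results are asymptotic, and the constants in Algorithm~\ref{alg} are too large for practical use. For a team of robots, $\lambda$ is the length of the joint path, so it grows with the number of robots that must move. We have not determined the correct power of the logarithm in Theorem~\ref{thm:main}. We also do not know whether the lower bound survives when the sensor reports which convex obstacle each detected point belongs to.

\end{document}
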